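# The Second-Order Cost of Sampling Constraints in Incremental Constraint Projection Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incremental constraint projection methods minimize an expected convex function over an intersection of many convex sets, projecting onto a few sampled sets at each step. For strongly convex objectives, existing analyses charge this sampling a mean squared error of order $1/k$, with a coefficient that grows with the number of sets. We show that for smooth or polyhedral constraints the true charge is of lower order. The leading term is the same as with exact projection, and with exact gradients the rate is $\tilde O(1/k^2)$, even with one sample per step. For arbitrary convex sets, we show that averaging two projections with *random* weights reduces the variance due to constraint sampling to the optimal order $\tilde O(1/k^2)$, with dimension-free constants. Equal weights and the max-distance rule cannot achieve this. As a consequence, random weights with exact gradients beat the rate $1/k$ by a power of $k$ on every linearly regular semialgebraic problem.

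## 1 Introduction

We study the problem

$$\min_x\ F(x)=\mathbf E[f(x;v)]\qquad\text{s.t. } x\in X=\bigcap_{i=1}^m X_i, \tag{1}$$

where the sets $X_i\subset\mathbb R^n$ are closed and convex and $F$ is $\sigma$-strongly convex. Projecting onto $X$ is usually much harder than projecting onto one $X_i$. The *Incremental Constraint Projection Method* (ICPM) therefore follows each stochastic gradient step with a projection onto one random set [3, 4].

Liu, Gu and Wang [1] proposed sampling $M$ sets and combining the projections, by averaging (ICAPM) or by keeping the most distant one (MDPM); see also [2]. They asked how the sample size and the weights affect the *rate* and the *stability* of the method. The known answers have two limitations.

- **Rate.** The bounds on $\mathbf E\|x_k-x^*\|^2$ in [1, 2, 5–7] are at best of order $1/k$, even with exact gradients. Constraint sampling enters the leading coefficient, typically through the inverse of a regularity constant $C$ of order $1/m$.
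- **Stability.** With sampling with replacement, the bound in [1] on the probability of staying below an $O(1/k)$ envelope deteriorates with the horizon unless the sample size grows.

We prove three results about these methods.

1. For smooth or polyhedral constraints, all of the above schemes satisfy
$$\mathbf E\|x_K-x^*\|^2\le \frac{R^2V}{(2\sigma R-1)K}+\tilde O\big(\sqrt V K^{-3/2}+K^{-2}\big),$$
where the stepsize is about $R/k$ and $V$ is the gradient variance (Theorem 1). Neither strict complementarity nor uniqueness of multipliers is assumed.

2. For arbitrary convex sets, the weights determine the *order* of stability (Theorems 3 and 4, and Table 1). A new rule, the *Random Weight Projection Method* (RWPM), attains the optimal order with $M=2$.

3. With exact gradients, RWPM attains mean squared error $O(K^{-1-\epsilon})$ on every semialgebraic problem satisfying our assumptions (Theorem 2). This includes degenerate semidefinite constraints.

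| Weights | Worst-case variance of a 1-Lipschitz function of $x_K$ |
|---|---|
| max-distance, fixed $M\ge2$ | $\Omega(K^{-1})$ |
| equal (ICPM, ICAPM) | $\Omega((MK)^{-3/2})$ |
| random (RWPM) | $\tilde\Theta(M^{-1}K^{-2})$ |

*Table 1: Stability with exact gradients.*

**Earlier work.** Rates better than $1/k$ are known for other algorithms, which store a dual vector for each set [9] or make full passes over the constraints [10]. Chakraborty and Nedić [8] reach a prescribed tolerance geometrically, with a stepsize and a number of feasibility steps that depend on that tolerance. Our methods keep one iterate and use a fixed number of projections per step.

The closest precedents for Theorem 1 are [11, 12], which find a second-order cost for *occasional exact* projections onto a subspace. Separating tangential from normal motion is also central to [13, 14], which treat exact projections at nondegenerate solutions.

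General concentration results for contracting Markov chains [15] add up the variances of the steps, which here gives $1/k$. Concentration for Kaczmarz-type methods is studied in [16]. Theorem 3 instead uses the fact that a projection contracts the direction in which it injects noise. This has a well-known linear analogue in least squares [17]. The passage from a Poincaré inequality to tail bounds is classical [18]. Our lower bounds record samples in fresh coordinates, a device also used in [19].

Section 2 describes the algorithms and Section 3 collects the basic estimates. Section 4 treats the rate, Section 5 treats stability, and Section 6 concludes.

## 2 Algorithms

Let $\Pi_i$ be the projection onto $X_i$, and put $u_i(y)=y-\Pi_iy$. For a probability vector $w$, write $T_wy=\sum_iw_i\Pi_iy$. Fix a sampling distribution $\pi$ on the labels $i$.

**Algorithm 1** (the framework of [1]). Starting from a deterministic $x_0$, repeat for $k=0,1,\dots$:

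1. Draw an independent copy $v_k$ of $v$ and set $y_{k+1}=x_k-\alpha_k\nabla f(x_k;v_k)$.
2. Draw $M$ labels independently from $\pi$.
3. Give the samples nonnegative weights summing to one. Let $w_{k,i}$ be the total weight on label $i$.
4. Set $x_{k+1}=T_{w_k}y_{k+1}$.

We consider three rules for step 3.

- **ICAPM** gives each sample weight $1/M$. The case $M=1$ is ICPM.
- **MDPM** gives all the weight to a most distant sampled set. Distances are measured from $x_k$ in [1] and from $y_{k+1}$ in [2]. Both versions are allowed unless stated otherwise.
- **RWPM**, for even $M$, splits the samples into fixed pairs. Each pair draws an independent angle $\varphi$, uniform on $[0,\pi/2]$, and receives the weights $\frac2M\cos^2\varphi$ and $\frac2M\sin^2\varphi$.

For $M=2$ and sampled labels $i,j$, the RWPM update is

$$x_{k+1}=\cos^2\varphi\;\Pi_iy_{k+1}+\sin^2\varphi\;\Pi_jy_{k+1}.$$

## 3 Assumptions and Preliminaries

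Let $x^*$ solve (1), and write $g=\nabla F(x^*)$ and $d(x)=\operatorname{dist}(x,X)$. For a random vector, $\|\zeta\|_p=(\mathbf E\|\zeta\|^p)^{1/p}$. The letter $c$ denotes positive universal constants. Constants in $O(\cdot)$ may depend on the problem and the algorithm's fixed parameters, but not on $k$, $K$ or $p$. The notation $\tilde O$ also hides powers of a logarithm.

The next two assumptions hold throughout.

**Assumption 1 (Linear Regularity).** *The set $X$ is nonempty, and for some $C\in(0,1]$,*
$$\sum_i\pi_i\|u_i(x)\|^2\ge C\,d^2(x)\qquad\text{for all }x.$$

**Assumption 2 (Objective).** *Each $f(\cdot;v)$ is $\sigma$-strongly convex with an $L$-Lipschitz gradient, and $\sup_v\|\nabla f(x^*;v)\|<\infty$.*

We use either a constant stepsize $\alpha\le1/L$ or

$$\alpha_k=\frac R{k+k_0},\qquad \sigma R\ge1,\qquad k_0\ge\max\{RL,1/C\}. \tag{2}$$

The gradient step is then Lipschitz with constant $q_k=1-\sigma\alpha_k$. In both cases,

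$$q_k\alpha_{k-1}\le\alpha_k,\qquad \alpha_j\le(1+C(k-j))\alpha_k\quad(j\le k). \tag{3}$$

Each $T_w$ is nonexpansive and fixes $x^*$. Hence
$$\|x_{k+1}-x^*\|\le\|y_{k+1}-x^*\|\le q_k\|x_k-x^*\|+\alpha_k\|\nabla f(x^*;v_k)\|,$$
so all trajectories stay in a fixed ball around $x^*$. Choose $B$ and $V$ such that, on this ball,

$$\|\nabla f(x;v)\|\le B,\qquad \mathbf E\|\nabla f(x;v)-\nabla F(x)\|^2\le V.$$

Enlarge $B$ if needed so that $d(x_0)\le\alpha_0B/C$. Write $\xi_k=\nabla f(x_k;v_k)-\nabla F(x_k)$. Optimality of $x^*$ gives

$$\langle g,x-x^*\rangle\ge-\|g\|\,d(x)\qquad\text{for all }x. \tag{4}$$

The first two lemmas are higher-moment versions of the estimates in [1, 2].

**Lemma 1 (Distance to the Feasible Set).** *For all three rules and $p\ge1$,*
$$\|d(x_k)\|_p+\alpha_kB\le 11p^2B\alpha_k/C.$$
*Consequently, for $\ell\ge1$,*
$$\mathbf P\big(d(y_{k+1})>30\ell^2B\alpha_k/C\big)\le e^{-\ell}.$$
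*Both statements also hold conditionally on the gradient samples.*

*Proof.* For any point $z$,
$$d^2(T_wz)\le\sum_iw_i\|\Pi_iz-\Pi_Xz\|^2\le d^2(z)-\sum_iw_i\|u_i(z)\|^2.$$
Write the right side as $(1-Z)d^2(z)$, with $Z=1$ if $z\in X$. Apply this with $z=y_{k+1}$. For the version of MDPM that measures from $x_k$, apply it with $z=x_k$ and use nonexpansiveness. In every case,
$$d(x_{k+1})\le\sqrt{1-Z_k}\,d(x_k)+\alpha_kB,$$
where $Z_k\in[0,1]$ has conditional mean at least $C$ by Assumption 1.

Since $(1-Z)^{p/2}\le1-Z/2$, we obtain
$$\|d(x_{k+1})\|_p\le r\|d(x_k)\|_p+\alpha_kB,\qquad r=1-\frac C{2p}.$$
Iterating and using (3) gives
$$\|d(x_k)\|_p\le B\alpha_k\Big[\frac{(1+Ck)r^k}{C}+\sum_{t\ge0}(2+Ct)r^t\Big]\le\frac{B\alpha_k}{C}(2p+4p+4p^2).$$
This proves the first claim. The second follows from $d(y_{k+1})\le d(x_k)+\alpha_kB$ and Markov's inequality with $p=\ell$. ∎

**Lemma 2 (Rough Error Bound).** *For all three rules, stepsizes (2) and $p\ge2$, we have $\|x_K-x^*\|_p=O(p/\sqrt K)$.*

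*Proof.* Take $x^*=0$ and put $z=x_k-\alpha_k\nabla F(x_k)$. Since $\|z+\alpha_kg\|\le q_k\|x_k\|$, inequality (4) gives
$$\|z\|^2\le q_k^2\|x_k\|^2+2\alpha_k\|g\|\,d(z).$$
The function $t\mapsto\|z-t\xi_k\|_p^2$ has derivative zero at $0$. By Hölder's inequality, its second derivative is at most $2(p-1)\|\xi_k\|_p^2$. Using Lemma 1, we get
$$\|x_{k+1}\|_p^2\le\|z-\alpha_k\xi_k\|_p^2\le q_k^2\|x_k\|_p^2+O(p^2\alpha_k^2).$$
By (3), iteration yields $\|x_K\|_p^2=O(p^2K\alpha_{K-1}^2)$. ∎

The next lemma is the key to stability. Changing the weights perturbs the *squared* distance between two trajectories, with no term that grows with the distance itself.

**Lemma 3 (Changing the Weights).** *If $d(y),d(y')\le D$, then for all probability vectors $w,w'$,*
$$\|T_wy-T_{w'}y'\|^2\le\|y-y'\|^2+4D^2\sum_i\Big(\sqrt{w_i}-\sqrt{w_i'}\Big)^2.$$

*Proof.* Write $u_i=u_i(y)$, $u_i'=u_i(y')$, $z_i=w_iu_i-w_i'u_i'$ and $r_i=(w_i+w_i')/2$. Omit indices with $r_i=0$.

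The variational inequality for projections gives $\langle z_i,\Pi_iy-\Pi_iy'\rangle\ge0$. Therefore $\langle z_i,y-y'\rangle\ge\langle z_i,u_i-u_i'\rangle$. Also, $\|\sum_iz_i\|^2\le\sum_i\|z_i\|^2/r_i$. Thus
$$\begin{aligned}
\|T_wy-T_{w'}y'\|^2-\|y-y'\|^2
&\le\sum_i\Big(\frac{\|z_i\|^2}{r_i}-2\langle z_i,u_i-u_i'\rangle\Big)\\
&\le\sum_i\frac{\|z_i-r_i(u_i-u_i')\|^2}{r_i}\\
&=\sum_i\frac{(w_i-w_i')^2}{4r_i}\|u_i+u_i'\|^2 .
\end{aligned}$$
Finally, $\|u_i+u_i'\|\le2D$ and $(w_i-w_i')^2\le4r_i(\sqrt{w_i}-\sqrt{w_i'})^2$. ∎

## 4 Convergence Rate

### 4.1 Smooth and Polyhedral Constraints

**Assumption 3.** *Each $X_i$ is described by finitely many inequalities $G_l\le0$, where the $G_l$ are convex with locally Lipschitz gradients. For each $i$, either these functions are all affine, or some point satisfies all of them strictly.*

This assumption concerns each set separately. The intersection $X$ may have empty interior.

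**Theorem 1 (Constraint Sampling Is of Lower Order).** *Let Assumptions 1–3 hold and use stepsizes (2). Then ICPM, ICAPM, MDPM and RWPM satisfy*
$$\mathbf E\|x_K-x^*\|^2\le\frac{R^2V}{(2\sigma R-1)K}+\tilde O\big(\sqrt V\,K^{-3/2}+K^{-2}\big).$$
*In particular, with exact gradients, $\mathbf E\|x_K-x^*\|^2=\tilde O(K^{-2})$.*

*Proof.* Take $x^*=0$. Say that an event indexed by $k$ holds *with overwhelming probability* if it fails with probability $O(k^{-A})$ for every $A$. Taking $p=\ln^2k$ in Lemmas 1 and 2 shows that, with overwhelming probability,

$$d(x_k),\,d(y_{k+1})=O\Big(\frac{\ln^4k}{k}\Big),\qquad \|x_k\|,\,\|y_{k+1}\|=O\Big(\frac{\ln^2k}{\sqrt k}\Big). \tag{5}$$

**Step 1: geometry.** For $y$ in a bounded set,

$$u_i(y)=\sum_l\lambda_l\nabla G_l(\Pi_iy),\qquad\lambda_l\ge0,\qquad\sum_l\lambda_l=O(\|u_i(y)\|), \tag{6}$$

where only inequalities of $X_i$ that are active at $\Pi_iy$ occur. In the affine case, the bound follows by choosing linearly independent active normals. In the other case, a strictly feasible point $\bar x$ gives $\sum_l\lambda_l|G_l(\bar x)|\le\langle u_i(y),\Pi_iy-\bar x\rangle$.

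By (6) and convexity, $\|u_i(y)\|^2\le\sum_l\lambda_lG_l(y)$. Assumption 1 then yields $d(y)=O(\max_lG_l(y)_+)$.

Let $\mathcal A=\{l:G_l(0)=0\}$ and $a_l=\nabla G_l(0)$. Define the critical cone
$$\mathcal K=\{z:\langle g,z\rangle\le0,\ \langle a_l,z\rangle\le0\text{ for all }l\in\mathcal A\}.$$
On bounded subsets of $\mathcal K$, every $G_l(z)_+$ is $O(\|z\|^2)$. Hence $d(z)=O(\|z\|^2)$ there. Applying (4) to $tz$ with $t\downarrow0$ shows that $g\perp\mathcal K$.

For $l\in\mathcal A$, we have $\langle a_l,x\rangle\le\|a_l\|d(x)$. Hoffman's bound [20] says that the distance to a polyhedron is at most a constant times the total violation of its inequalities. Together with (4), it gives $\kappa>0$ such that

$$\langle g,x\rangle\ge\kappa\operatorname{dist}(x,\mathcal K)-O(d(x)). \tag{7}$$

**Step 2: the iterates stay near $\mathcal K$.** Put $D_k=\operatorname{dist}(x_k,\mathcal K)$. We show that

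$$D_K=\tilde O(1/K)\quad\text{with overwhelming probability.} \tag{8}$$

For any $y,z$,
$$\|\Pi_iy-z\|^2\le\|y-z\|^2-\|u_i(y)\|^2+2\|u_i(y)\|d(z)\le\|y-z\|^2+d^2(z).$$
Take $y=y_{k+1}$ and $z=\Pi_{\mathcal K}y_{k+1}$, and average over $i$. This gives
$$D_{k+1}^2\le\|y_{k+1}-\Pi_{\mathcal K}x_k\|^2+O(\|y_{k+1}\|^4).$$
Expanding and using (7), we obtain
$$D_{k+1}^2\le D_k^2-2\alpha_k(\kappa-L\|x_k\|)D_k+2D_k\eta_k+O\big(\alpha_kd(x_k)+\alpha_k^2+\|y_{k+1}\|^4\big).$$
Here $\eta_k=-\alpha_k\langle\xi_k,x_k-\Pi_{\mathcal K}x_k\rangle/D_k$, with $\eta_k=0$ if $D_k=0$. These are martingale differences bounded by $2B\alpha_k$.

Let $K$ be large and suppose (5) holds throughout $[K/2,K]$. Whenever $D_k\ge K^{-1}\ln^9K$ in this interval,
$$D_{k+1}\le D_k+\frac{D_{k+1}^2-D_k^2}{2D_k}\le D_k-\frac\kappa2\alpha_k+\eta_k.$$
By Azuma's inequality, with overwhelming probability every $j\in[K/2,K]$ satisfies
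$$\sum_{k=j}^{K-1}\eta_k\le O\Big(\frac{\sqrt{K-j}\,\ln K}{K}\Big)\le\frac\kappa4\sum_{k=j}^{K-1}\alpha_k+O\Big(\frac{\ln^2K}K\Big).$$
The stepsizes over this interval sum to $R\ln2+o(1)$, while $D_{\lceil K/2\rceil}=o(1)$. Since $D_K\ge0$, some $j$ in the interval must have $D_j<K^{-1}\ln^9K$. Take the last such $j$. If $j<K$, then $D_K\le D_{j+1}+O(K^{-1}\ln^2K)$. A single step has length $\tilde O(1/K)$ by (5), so (8) follows.

**Step 3: motion along $\mathcal K$.** Let $Q$ be the orthogonal projector onto the span of $\mathcal K$, and let $J=\{l\in\mathcal A:Qa_l=0\}$. For each $l\in\mathcal A\setminus J$, some point of $\mathcal K$ has negative inner product with $a_l$. Summing and rescaling these points gives $b\in\mathcal K$ with
$$\langle a_l,b\rangle\le-1\quad(l\in\mathcal A\setminus J).$$

Fix $K$ and put $\delta_k=\alpha_k\ln^{10}(K+2)$ for $k<K$. We first work on the event that (5) holds at time $k$ and (8) holds at times $k$ and $k+1$. By (6),
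$$u:=y_{k+1}-x_{k+1}=\sum_l\lambda_l\nabla G_l(p_l),\qquad\sum_l\lambda_l=O(\delta_k),$$
where $p_l$ is the projection of $y_{k+1}$ onto the set to which inequality $l$ belongs. For large $k$, only $l\in\mathcal A$ occur. Put
$$\nu_k=\sum_{l\in\mathcal A\setminus J}\lambda_l,\qquad \rho_k=\|x_k\|+\delta_k.$$
We have $\|p_l\|=O(\rho_k)$ and $Qx_{k+1}=p_l+O(\delta_k)$.

If $l\in J$, monotonicity of $\nabla G_l$ gives
$$\langle\nabla G_l(p_l),Qx_{k+1}\rangle=\langle\nabla G_l(p_l)-a_l,Qx_{k+1}\rangle\ge-O(\delta_k\rho_k).$$
If $l\notin J$ and $\lambda_l>0$, then $\langle\nabla G_l(p_l),p_l\rangle\ge G_l(p_l)-G_l(0)=0$. So in this case the same inner product is at least $-O(\delta_k)$. Consequently, for a constant $A$,

$$\|Qx_{k+1}\|^2\le\|Qy_{k+1}\|^2-2\langle u,Qx_{k+1}\rangle\le\|Qy_{k+1}\|^2+A\delta_k\nu_k+O(\delta_k^2\rho_k). \tag{9}$$

We control $\nu_k$ by the displacement in the direction $b$. The choice of $b$ gives $-\langle b,u\rangle\ge\nu_k-O(\delta_k\rho_k)$. Since $b\perp g$,

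$$\nu_k\le\langle b,x_{k+1}-x_k\rangle+\alpha_k\langle b,\xi_k\rangle+O(\delta_k\rho_k). \tag{10}$$

Finally, compare the exact gradient steps at $x_k$, $Qx_k$ and $0$. Since $Qg=0$,

$$\|Q(x_k-\alpha_k\nabla F(x_k))\|\le q_k\|Qx_k\|+\alpha_kLD_k. \tag{11}$$

Let $e_k=\mathbf E\|Qx_k\|^2$ and $\mu_k=\mathbf E\langle b,x_k\rangle$. Then $|\mu_k|\le\|b\|\sqrt{e_k}$. Substitute (10) into (9), take expectations, and use (11). Because the trajectories are bounded, the exceptional events and the finitely many small $k$ contribute $O(\alpha_k^3)$. We obtain

$$e_{k+1}\le q_k^2e_k+\alpha_k^2V+A\delta_k(\mu_{k+1}-\mu_k)+O\big(\delta_k^2(\sqrt{e_k}+\delta_k)\big). \tag{12}$$

**Step 4: summation.** Put $W_k=\prod_{j=k+1}^{K-1}q_j^2$. Bernoulli's inequality gives $W_k\le(\alpha_{K-1}/\alpha_k)^{2\sigma R}$. Hence
$$W_k\alpha_k^2=O(K^{-2}),\qquad\sum_{k<K}W_k\alpha_k^2\le\frac{R^2}{(2\sigma R-1)K}+O(K^{-2}).$$
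Also,
$$W_k\alpha_k-W_{k-1}\alpha_{k-1}=W_k(\alpha_k-q_k^2\alpha_{k-1})=O(K^{-2}).$$
Multiply (12) by $W_k$ and sum, treating the $\mu$ terms by summation by parts. The result is

$$e_K\le\frac{R^2V}{(2\sigma R-1)K}+\tilde O\Big(\frac{\sqrt{e_K}}K+\frac1{K^2}\sum_{k<K}\sqrt{e_k}+\frac1{K^2}\Big). \tag{13}$$

Let $\chi_k=\sqrt{V/k}+1/k$ and $Y_K=\max_{1\le k\le K}\sqrt{e_k}/\chi_k$. Since $\sum_{k=1}^K\chi_k=\tilde O(K\chi_K)$, applying (13) at every horizon up to $K$ gives $Y_K^2\le\tilde O(1+Y_K)$. Thus $Y_K=\tilde O(1)$, and the remainder in (13) is $\tilde O(\chi_K/K)$.

The theorem follows from $\mathbf E\|x_K\|^2\le e_K+\mathbf ED_K^2$ and (8). ∎

**About the constants.** The first term in Theorem 1 is attained asymptotically by unconstrained stochastic gradient descent on $\frac\sigma2\|x\|^2$ with additive noise. The term $K^{-2}$ is necessary by Theorem 4(c). The number of sets, the regularity constant, the sample size and the weights affect only the remainder of the bound. That remainder also depends on the geometry of the sets, and its constant may be large.

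### 4.2 Semialgebraic Constraints

Sets such as the semidefinite cone fall outside Assumption 3. For these we derive a rate from stability. The proof uses Theorem 3, which is proved independently in Section 5.

**Theorem 2 (Semialgebraic Problems).** *Let Assumptions 1 and 2 hold with exact gradients, and let $F$ and all $X_i$ be semialgebraic. There is $\epsilon>0$, depending on the problem, such that RWPM with constant stepsize $\alpha=3\ln K/(\sigma K)$ satisfies*
$$\mathbf E\|x_K-x^*\|^2=O(K^{-1-\epsilon})\qquad\text{as }K\to\infty.$$

*Proof.* Two runs with the same weights approach each other by the factor $(1-\sigma\alpha)^K\le K^{-3}$. We may therefore assume $x_0=x^*$. Then $B$ can be chosen independently of $K$.

Put $\Lambda=11B/C$. Call $z$ *$\rho$-stationary* if $d(z)\le\rho$ and there are labels $i_j$, points $p_j\in X_{i_j}$ and outward normals $n_j$ to $X_{i_j}$ at $p_j$, for $1\le j\le n+2$, such that
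$$\|p_j-z\|\le\rho,\qquad\sum_j\|n_j\|\le\Lambda,\qquad\Big\|\nabla F(z)+\sum_jn_j\Big\|\le\rho.$$
Let $\Psi(\rho)$ be the supremum of $\|z-x^*\|$ over such points, with $\sup\emptyset=0$.

**Step 1: the mean is nearly stationary.** Let $z=\mathbf Ex_K$ and $r_K=K^{-1}\ln^4K$. Apply Theorem 3 to each coordinate, and use Lemma 1. This gives an event $\mathcal E$ of probability $1-O(K^{-3})$ on which $\|x_K-z\|$ and $d(y_{K+1})$ are $O(r_K)$. In particular, $d(z)=O(r_K)$ and $\mathbf E\|x_K-z\|^2=O(r_K^2)$.

The law of $x_{K+1}$ is that of the $K$-th iterate started from $x_1$. Contraction therefore gives $\|\mathbf Ex_{K+1}-z\|\le K^{-3}\alpha B$. Let $\omega\sim\pi$ be independent of the run. Since $\mathbf Ew_K=\pi$,
$$\mathbf Ex_{K+1}=z-\alpha\mathbf E\nabla F(x_K)-\mathbf Eu_\omega(y_{K+1}).$$
Thus the random vector $\zeta=\mathbf 1_{\mathcal E}\,u_\omega(y_{K+1})/\alpha$ satisfies
$$\|\nabla F(z)+\mathbf E\zeta\|=O(r_K),\qquad\mathbf E\|\zeta\|\le\Lambda.$$
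Every value of $\zeta$ is a normal to some $X_i$ at a point within $O(r_K)$ of $z$. For the value zero, use the point $\Pi_Xz$. By Carathéodory's theorem, the mean of $(\zeta,\|\zeta\|)$ is a convex combination of $n+2$ of its values. So $z$ is $O(r_K)$-stationary, and

$$\mathbf E\|x_K-x^*\|^2\le O(r_K^2)+\Psi(O(r_K))^2. \tag{14}$$

**Step 2: $\Psi(\rho)^2=o(\rho)$.** Let $z$ be $\rho$-stationary and $e=\|z-x^*\|$. Strong convexity, (4) and $\langle n_j,p_j-x^*\rangle\ge0$ give
$$\sigma e^2\le\rho e+(\Lambda+\|g\|)\rho.$$
Hence $e\to0$ as $\rho\to0$.

Take any sequence of such points with $\rho\to0$. Along a subsequence, the labels are constant and $n_j\to n_j^*$. The limits are normals at $x^*$, and $\sum_jn_j^*=-g$. Monotonicity of normal cones gives $\langle n_j-n_j^*,p_j-x^*\rangle\ge0$. Therefore
$$\sigma e^2\le\rho e+\sum_j\langle n_j^*-n_j,z-x^*\rangle\le\rho e+\rho\sum_j\|n_j^*-n_j\|=o(\rho).$$
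Since the sequence was arbitrary, $\Psi(\rho)^2=o(\rho)$.

**Step 3: a power gain.** By the Tarski–Seidenberg theorem, $\Psi$ is semialgebraic. A semialgebraic function of one variable either vanishes near $0^+$ or is asymptotic to a nonzero multiple of a rational power [21]. Step 2 therefore gives $\Psi(\rho)=O(\rho^a)$ for some $a>1/2$. Substitute this into (14). ∎

Inequality (14) does not use semialgebraicity. For arbitrary convex sets, it bounds the error of RWPM by a deterministic perturbation modulus of the optimality conditions.

## 5 Convergence Stability

The results of this section are nonasymptotic. Their constants do not involve the dimension, and they depend on the sets only through $C$ and the gradient bound $B$.

### 5.1 Variance

**Theorem 3 (Stability of Random Weights).** *Let Assumptions 1 and 2 hold. Run RWPM with a constant stepsize $\alpha\le1/L$ or with stepsizes (2). Let $\psi:\mathbb R^n\to\mathbb R$ be 1-Lipschitz, and let $\mathbf v$ denote the gradient samples. For $K\ge1$ and $\beta\in(0,1)$, with probability at least $1-\beta$,*

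$$\big|\psi(x_K)-\mathbf E[\psi(x_K)\mid\mathbf v]\big|\le\frac{cB\alpha_{K-1}}{C\sqrt M}\ln^3\frac{5K}\beta. \tag{15}$$

*Moreover,*

$$\operatorname{Var}\psi(x_K)\le VK\alpha_{K-1}^2+\frac{cB^2\alpha_{K-1}^2}{C^2M}\ln^6(5K). \tag{16}$$

*Proof.* Condition on $\mathbf v$. Then $x_K$ is a function of the weight sequence $\mathbf w=(w_0,\dots,w_{K-1})$. It suffices to consider $\beta<1/2$. Put
$$\ell=\ln(5K/\beta),\qquad \delta=30\ell^2B\alpha_{K-1}/C.$$

**Step 1: Lipschitz dependence on the weights.** Let $\mathcal G$ be the set of weight sequences for which $d(y_{k+1})\le30\ell^2B\alpha_k/C$ for all $k<K$. By Lemma 1, $\mathbf P(\mathcal G^c)\le\beta/5$. Define the metric
$$H(\mathbf w,\mathbf w')^2=\sum_{k<K}\sum_i\Big(\sqrt{w_{k,i}}-\sqrt{w'_{k,i}}\Big)^2.$$
Apply Lemma 3 at every step. By (3), $\alpha_k\prod_{j=k+1}^{K-1}q_j\le\alpha_{K-1}$. Hence
$$\|x_K(\mathbf w)-x_K(\mathbf w')\|\le2\delta H(\mathbf w,\mathbf w')\qquad(\mathbf w,\mathbf w'\in\mathcal G).$$
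It follows that
$$\tilde\psi(\mathbf w)=\inf_{\mathbf w'\in\mathcal G}\big\{\psi(x_K(\mathbf w'))+2\delta H(\mathbf w,\mathbf w')\big\}$$
is $2\delta$-Lipschitz for $H$ and equals $\psi(x_K)$ on $\mathcal G$.

For fixed labels, the reverse triangle inequality gives $H^2\le\frac2M\sum(\varphi-\varphi')^2$, where the sum runs over all pairs in all steps. As a function of the angles, $\tilde\psi$ therefore satisfies

$$\|\nabla_\varphi\tilde\psi\|^2\le8\delta^2/M\quad\text{almost everywhere.} \tag{17}$$

**Step 2: a Poincaré inequality.** Let $\Gamma$ be any $H$-Lipschitz function of $\mathbf w$. We claim that

$$\operatorname{Var}\Gamma\le8\,\mathbf E\|\nabla_\varphi\Gamma\|^2. \tag{18}$$

The variance here includes the randomness of the labels, although only the angles are differentiated.

Fix all pairs but one, and write $\Gamma(i,j,\varphi)$ for the dependence on that pair's labels and angle. At $\varphi=0$ all of the pair's weight is on $i$, and at $\varphi=\pi/2$ it is on $j$. So there is a single function $\Gamma_0$ with
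$$\Gamma(i,j,0)=\Gamma_0(i),\qquad\Gamma(i,j,\pi/2)=\Gamma_0(j).$$
Both $|\Gamma-\Gamma_0(i)|$ and $|\Gamma_0(j)-\Gamma_0(i)|$ are at most $\int_0^{\pi/2}|\partial_\varphi\Gamma|\,d\varphi$. Since $i$ and $j$ are independent with the same law, the variance over this pair is at most
$$\begin{aligned}
2\mathbf E(\Gamma-\Gamma_0(i))^2+2\operatorname{Var}\Gamma_0(i)
&=2\mathbf E(\Gamma-\Gamma_0(i))^2+\mathbf E(\Gamma_0(j)-\Gamma_0(i))^2\\
&\le3(\pi/2)^2\,\mathbf E(\partial_\varphi\Gamma)^2.
\end{aligned}$$
The Efron–Stein inequality [18] bounds the total variance by the sum of these conditional variances over the independent pairs. This proves (18).

**Step 3: tails.** Let $Z(\lambda)=\mathbf E\exp(\lambda(\tilde\psi-\mathbf E\tilde\psi))$. Applying (18) to $\exp(\lambda\tilde\psi/2)$ and using (17) gives
$$Z(\lambda)-Z(\lambda/2)^2\le\frac{16\lambda^2\delta^2}MZ(\lambda).$$
For $|\lambda|=\sqrt M/(8\delta)$, iteration yields
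$$Z(\lambda)\le\prod_{j\ge0}(1-4^{-j-1})^{-2^j}<2.$$
Thus $|\tilde\psi-\mathbf E\tilde\psi|\le8\delta\ell/\sqrt M$ except with probability $4e^{-\ell}\le4\beta/5$.

Including $\mathcal G^c$, we find that $\psi(x_K)$ lies in an interval of length $16\delta\ell/\sqrt M$ with probability at least $1-\beta$. This interval contains every median. Hence (15) holds with a median in place of the mean. Integrating this tail bound over $\beta$ bounds the mean squared distance from the median by the second term of (16). This proves (15) and bounds the conditional variance.

**Step 4: gradient samples.** Replace $v_k$ by an independent copy $v_k'$, keeping the weights fixed. By (3), $x_K$ moves by at most
$$\alpha_{K-1}\|\nabla f(x_k;v_k)-\nabla f(x_k;v_k')\|.$$
The Efron–Stein and Jensen inequalities give $\operatorname{Var}\mathbf E[\psi(x_K)\mid\mathbf v]\le VK\alpha_{K-1}^2$. This completes (16). ∎

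### 5.2 Boundedness Probability and Exceeding Length

In [1], the *exceeding length* is the first time that $\|x_k-x^*\|^2$ crosses an envelope of order $1/k$. It is bounded below there, in expectation, by a multiple of $M$. With random weights, two samples control the entire trajectory.

**Corollary 1.** *Run RWPM with exact gradients and stepsizes (2). With probability at least $1-\beta$, simultaneously for all $K\ge1$,*
$$\Big|\,\|x_K-x^*\|-\mathbf E\|x_K-x^*\|\,\Big|\le\frac{cBR}{C\sqrt M}\cdot\frac{\ln^3(5K/\beta)}K.$$
*In particular, for a sufficiently large envelope constant depending on $\beta$, the exceeding length is infinite with probability at least $1-\beta$.*

*Proof.* Apply (15) to $\psi(x)=\|x-x^*\|$ with failure probability $\beta/(2K^2)$, and take a union bound. For the last assertion, use $\mathbf E\|x_K-x^*\|=O(K^{-1/2})$ from Lemma 2. ∎

### 5.3 Lower Bounds

**Theorem 4 (The Weights Determine the Order).** *Consider problems with $F(x)=\frac12\|x-a\|^2$, $\|a\|=1$, exact gradients, $C=1/2$, $x_0=x^*=0$ and $\alpha_k=1/(k+2)$. For these problems one may take $B=2$. For each sufficiently large $K$ and each case below, there is such a problem on which one coordinate of $x_K$ has variance at least:*

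*(a) $c\,(MK)^{-3/2}$ for ICAPM, including ICPM;*

*(b) $c_M/K$ for MDPM with $M\ge2$ and distances measured from $y_{k+1}$, where $c_M>0$ depends only on $M$;*

*(c) $1/(4M(K+1)^2)$ for any rule that chooses the sample weights independently of the current labels.*

*Proof.* We build one family of problems for (a) and (b), then treat the three parts.

**The construction.** Given $1\le U\le20MK$ and an even integer $N$, set
$$\gamma=\frac1{100MK},\qquad\tau=\frac1{20MK},\qquad\theta=\sqrt{2/U}.$$
Write $x=(h,s,t)\in\mathbb R\times\mathbb R\times\mathbb R^N$ and take $a=(-1,0,0)$. Fix signs $\varepsilon_1,\dots,\varepsilon_N$, half of them positive, and put $\varepsilon_0=0$. Define
$$\Phi(s,t)=\gamma\sum_{i=1}^N(t_i+\theta\varepsilon_is-\tau)_+$$
and
$$X_0=\{h\ge\Phi,\ t\ge0,\ \theta|s|\le\tau\},\qquad X_i=\{h\ge\Phi-t_i-2\gamma(\theta\varepsilon_is+\tau)\}.$$
Sample label $0$ with probability $1/2$ and every other label with probability $1/(2N)$. Since $X_0\subset X_i$, we have $X=X_0$, $x^*=0$, and Assumption 1 holds with $C=1/2$.

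Rescale by $(h_k,s_k,t_k)=(k+1)x_k$. In these variables, step $k$ subtracts $1$ from $h_k$ and then projects onto the same sets with $\tau$ replaced by $\tau_k=(k+2)\tau$. For $k<K$ we have $\tau_k\le0.1/M$.

Let $I_k$ be the set of nonzero labels used before step $k$. Let $S_k$ be the sum of the signs of the labels used before step $k$.

**Claim.** *Suppose each step averages $M$ projections, no nonzero label is used twice, and $|S_k|+1\le U$ for all $k<K$. At step $k$, projection onto any set $i\notin I_k$ adds $\lambda n_i$, where $\lambda=\Delta_i/\|n_i\|^2\in[0.4,2.2]$ and*
$$\begin{aligned}
n_0&=(1,\ -\gamma\theta S_k,\ -\gamma\mathbf 1_{I_k}),&\Delta_0&=1-h_k+\Phi_k,\\
n_i&=(1,\ -\gamma\theta(S_k-\varepsilon_i),\ -\gamma\mathbf 1_{I_k}+(1-\gamma)\mathbf 1_{\{i\}}),&\Delta_i&=\Delta_0-\gamma(\theta\varepsilon_is_k+3\tau_k)\quad(i\ne0).
\end{aligned}$$
*Here $\Phi_k$ is $\Phi(s_k,t_k)$ with threshold $\tau_k$. Moreover, $|h_k|\le1.1$ for $k\le K$.*

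To prove the claim, we maintain the following bounds by induction:

- $-1.1\le h_k\le0.05$ and $\theta|s_k|\le k\tau$;
- $t_{k,i}=0$ for $i\notin I_k$;
- $0.39/M-2.2\gamma k\le t_{k,i}\le2.2/M$ for $i\in I_k$.

Under these bounds, the positive terms of $\Phi_k$ are exactly those indexed by $I_k$, and $0\le\Phi_k\le0.022$. In the constraint on $h$, replace $\Phi$ by the sum of its affine terms over $I_k$, together with term $i$ if $i\ne0$. This gives a half-space containing the set, with inward normal $n_i$ and violation $\Delta_i$.

We have $1\le\|n_i\|^2\le2.005$ and $0\le\Delta_0-\Delta_i\le0.004$. Hence
$$0.49(1-h_k)\le\lambda\le1.022-h_k,$$
so $\lambda\in[0.4,2.2]$.

Adding $\lambda n_i$ changes $\theta s$ by at most $2.2\gamma\theta^2U\le\tau$. Afterwards, the $t$-coordinates of the selected terms exceed $0.36/M>2\tau_k$, and the others are zero. Thus the affine replacement is exact at the new point, which lies in the set. The projection onto the half-space is therefore the projection onto the set.

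Averaging gives each new coordinate the value $\lambda(1-\gamma)/M$ and lowers each old one by at most $2.2\gamma$. It also gives $-0.51(1-h_k)\le h_{k+1}\le0.022$. All the induction bounds persist, proving the claim.

**Proof of (a).** Take $U=20\sqrt{MK}$ and $N=100(MK)^2$. By a union bound and the Kolmogorov and Markov inequalities, with probability at least $0.98$ the hypotheses of the claim hold and
$$\sum_{k<K}|S_{k+1}-S_k|\le100K\sqrt M.$$
The average multiplier at step $k$ is $1+h_{k+1}-h_k$. Summing the updates of $s$ by parts gives
$$\Big|\frac{s_K}{\gamma\theta}+\sum_{k<K}S_k\Big|\le2.2\sum_{k<K}|S_{k+1}-S_k|+2.2K\le223K\sqrt M.$$
The sum $\sum_{k<K}S_k$ is a weighted sum of independent symmetric variables, with variance $(1+o(1))MK^3/6$. The Berry–Esseen theorem applies uniformly in $M$. For large $K$, each of the two events
$$\pm s_K\ge0.05\,\gamma\theta\sqrt{MK^3}$$
therefore has probability at least $0.3$. The corresponding coordinate of $x_K$ is $s_K/(K+1)$. Its variance is at least $c\gamma^2\theta^2MK$, which is of order $(MK)^{-3/2}$.

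**Proof of (b).** MDPM applies only one projection per step. We therefore use the construction and the claim with $M$ replaced by $1$ and with $U=K$. Taking $N$ large makes the probability of sampling any nonzero label twice as small as we wish. Exclude that event.

The distance to an unused set $i$ is $\Delta_i/\|n_i\|$. The formulas in the claim show that set $0$ is strictly the most distant. They also show that, when $s_k<0$ and $S_k\ge1$, a set with positive sign is strictly more distant than one with negative sign.

Let $\zeta_k$ be zero if label $0$ is sampled at step $k$, and otherwise the largest sampled sign. These variables are independent and identically distributed, with mean $\mu=2^{-M}(1-2^{1-M})>0$. Consider the event that all samples in the first five steps have positive sign and
$$\sum_{5\le j<k}\zeta_j\ge\mu(k-5)/2\qquad\text{for all }k\ge5.$$
A random walk with positive drift stays nonnegative with positive probability. So this event has a positive probability depending only on $M$.

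On this event, $S_5=5$ and $s_5\le\gamma\theta(2.2-0.4(1+2+3))<0$. By induction, for $5\le k<K$ the selected sign is $\zeta_k$, and
$$S_k\ge5+\mu(k-5)/2,\qquad s_{k+1}\le s_k-0.4\gamma\theta(S_k-1).$$
Thus $s_K/(K+1)\le-c_M/\sqrt K$. Reversing all signs gives an event of equal probability on which $s_K/(K+1)\ge c_M/\sqrt K$. This proves (b).

**Proof of (c).** Take $n=1$ and $a=-1$, and sample $X_1=[0,\infty)$ and $X_2=\mathbb R$ with equal probabilities. Then $z_k=(k+1)x_k$ is nonpositive and satisfies
$$z_{k+1}=(1-w_{k,1})(z_k-1).$$
Given the past and the $M$ sample weights, the variance of $w_{k,1}$ is one quarter of the sum of their squares. This is at least $1/(4M)$. Since $|z_k-1|\ge1$, we get $\operatorname{Var}z_K\ge1/(4M)$. ∎

**About the examples.** The problems in (a) and (b) are polyhedral, and their dimension and geometry depend on $K$. They are therefore consistent with Theorem 1. They show that, for these two rules, its remainder cannot be bounded in terms of $C$, $B$, $\sigma$, $L$ and the algorithm's parameters alone.

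## 6 Conclusion

For smooth or polyhedral constraints, sampling constraints leaves the leading term of the stochastic gradient error bound unchanged. With exact gradients, one projection per step already gives mean squared error $\tilde O(1/k^2)$. For arbitrary convex sets, two samples with random weights give the optimal order of variance, while equal weights and the max-distance rule do not. This stability also yields a rate better than $1/k$ on semialgebraic problems with exact gradients.

We have not optimized the logarithmic factors. We also leave open whether Theorem 2 holds for ICPM, and whether the leading term of Theorem 1 persists for noisy gradients and general semialgebraic sets.

## References

[1] J. Liu, Y. Gu, M. Wang. "Improved incremental constraint projection method by sampling multiple constraints." Manuscript, 2014.

[2] M. Wang, Y. Chen, J. Liu, Y. Gu. "Random multi-constraint projection: Stochastic gradient methods for convex optimization with many constraints." arXiv:1511.03760, 2015.

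[3] A. Nedić. "Random algorithms for convex minimization problems." *Mathematical Programming* 129, 2011.

[4] M. Wang, D. P. Bertsekas. "Stochastic first-order methods with random constraint projection." *SIAM Journal on Optimization* 26, 2016.

[5] A. Patrascu, I. Necoara. "Nonasymptotic convergence of stochastic proximal point methods for constrained convex optimization." *Journal of Machine Learning Research* 18, 2018.

[6] A. Nedić, I. Necoara. "Random minibatch subgradient algorithms for convex problems with functional constraints." *Applied Mathematics and Optimization* 80, 2019.

[7] O. Fercoq, A. Alacaoglu, I. Necoara, V. Cevher. "Almost surely constrained convex optimization." *ICML*, 2019.

[8] A. Chakraborty, A. Nedić. "Randomized feasibility methods for constrained optimization with adaptive step sizes." *ICML*, 2026. arXiv:2601.20076.

[9] K. Mishchenko, P. Richtárik. "A stochastic decoupling method for minimizing the sum of smooth and non-smooth functions." Preprint, 2019.

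[10] M. Li, P. Grigas, A. Atamtürk. "New penalized stochastic gradient methods for linearly constrained strongly convex optimization." *Journal of Optimization Theory and Applications* 205, 2025.

[11] X. Li, Z. Zhang. "Delayed projection techniques for linearly constrained problems: Convergence rates, acceleration, and applications." arXiv:2101.01505, 2021.

[12] J. Liang, Y. Han, X. Li, Z. Zhang. "Asymptotic behaviors and phase transitions in projected stochastic approximation: A jump diffusion approach." arXiv:2304.12953, 2023.

[13] J. Duchi, F. Ruan. "Asymptotic optimality in stochastic optimization." *Annals of Statistics* 49, 2021.

[14] D. Davis, D. Drusvyatskiy, L. Jiang. "Asymptotic normality and optimality in nonsmooth stochastic approximation." arXiv:2301.06632, 2023.

[15] A. Joulin, Y. Ollivier. "Curvature, concentration and error estimates for Markov chain Monte Carlo." *Annals of Probability* 38, 2010.

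[16] T. Anderson, M. Collins, J. Haddock, J. Lok, E. Rebrova. "Beyond expectation: Concentration inequalities for randomized iterative methods." arXiv:2511.20877, 2025.

[17] F. Bach, E. Moulines. "Non-strongly-convex smooth stochastic approximation with convergence rate O(1/n)." *NIPS*, 2013.

[18] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*, Chapter 3. Oxford University Press, 2013.

[19] R. Bassily, V. Feldman, C. Guzmán, K. Talwar. "Stability of stochastic gradient descent on nonsmooth convex losses." *NeurIPS*, 2020.

[20] A. J. Hoffman. "On approximate solutions of systems of linear inequalities." *Journal of Research of the National Bureau of Standards* 49, 1952.

[21] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry.* Springer, 1998.
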